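# The Price of a Mean Function in Fixed-Budget Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In many structured bandits, a model assigns a score to each arm, and a known increasing *mean function* turns the score into an expected reward. Error bounds for best-arm identification (BAI) in generalized linear models suggest that this transformation multiplies the budget by $c_{\min}^{-2}$, where $c_{\min}$ is its smallest slope. We show that this rule fails for general models. We determine the true worst-case price, up to logarithmic factors, for every mean function and confidence level. It is governed by second differences of the inverse mean function. For instance, a leaky ReLU with slopes 1 and 2 can raise the optimal budget from $n$ to about $n^{3/2}$, with polynomially many arms, and never by more. For convex models, only the slope matters, and we give upper and lower error bounds for every such model. In generalized linear models, we show that an existing bound for maximum likelihood elimination is incorrect, and recover its rate up to logarithmic factors with a different algorithm.

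## 1 Introduction

In *fixed-budget best-arm identification* (BAI), an agent pulls arms a prescribed number of times and then names the arm that it believes to be the best. When there are many arms, the agent needs a model that relates them. Such a model usually has two parts. A *score model*, which may be linear, sparse, low-rank or a neural network, assigns a score $u_i$ to each arm $i$. An increasing *mean function* $h$ then gives the expected reward $h(u_i)$.

Azizi, Kveton and Ghavamzadeh (2021) study linear scores. They state one error bound for the identity mean function and another for generalized linear models (GLMs). The two exponents differ essentially by the factor $c_{\min}^2$, where $c_{\min}$ is a lower bound on $h'$, and no other property of $h$ appears. They leave more general models for future work. Their bounds suggest a general rule: a problem that is solvable with budget $n$ when the scores are observed in noise is solvable with budget about $n/c_{\min}^2$ when they are observed through $h$. The rule is plausible. With Gaussian noise and $h'\ge1$, the mean function increases the divergence between every two instances on every arm.

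In this paper, we determine when the rule holds and what replaces it otherwise. Our main result, in Section 4, is the worst-case price of every mean function over all score models. The upper bound is a black-box reduction, built on the estimator of Section 3. The lower bound holds against all algorithms. For a leaky ReLU, the two bounds meet at $n^{3/2}$.

In Section 5, we prove that the rule does hold, up to logarithmic factors, for every convex model, with no smoothness assumption on $h$. Section 6 specializes this to GLMs. There we also show that the GLM bound of Azizi et al. does not hold for their algorithm. We discuss prior work, and the ideas that we take from it, in Section 7.

## 2 Problem Formulation

There are $K$ arms. An *instance* is a score vector $u\in\mathbb R^K$ with a unique largest coordinate, which is its best arm. A *model* is a known set of instances $\mathcal G\subseteq[s-1,s+1]^K$, for some $s\in\mathbb R$. A pull of arm $i$ returns $h(u_i)+\xi$, where $\xi$ is independent, mean-zero, $\sigma^2$-sub-Gaussian noise. The law of $\xi$ is unknown, and may depend on the arm and the instance.

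We denote by $B_{h,\sigma}(\mathcal G,\delta)$ the smallest budget with which some algorithm returns the best arm with probability at least $1-\delta$, for all $u\in\mathcal G$ and all such noise. The *base budget* $B_0(\mathcal G,\delta)$ is this quantity for $h(x)=x$ and $\sigma=1$.

The mean function $h:\mathbb R\to\mathbb R$ is known and continuous. Its *slope at resolution $r$* is
$$c(r)=\inf_{x}\frac{h(x+r)-h(x)}{r},$$
and we assume that $c(r)>0$ for all $r>0$. Every continuous, strictly increasing function on a compact interval has such an extension. We allow $c_{\min}=0$, as for $h(x)=x^3$.

Let $g=h^{-1}$. We measure its nonlinearity by
$$\omega(t)=\sup_{z\in\mathbb R,\ 0\le t'\le t}\big|g(z+t')+g(z-t')-2g(z)\big|,\qquad \tau(\varepsilon)=\sup\{t:\omega(t)\le\varepsilon\}\in(0,\infty].$$

Throughout, $\delta\in(0,1/100]$, $\varepsilon\in(0,1]$, and
$$n=\varepsilon^{-2}\log(1/\delta).$$
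Thus $\varepsilon^{-2}$ is the complexity $H$ in an error bound of the form $\delta=\exp(-n/H)$. We assume that $\sigma\ge c(1)$. For smaller noise, the upper bounds hold with $c(1)$ in place of $\sigma$. The letter $C$ denotes universal constants, which may change from line to line.

## 3 Multilevel Score Estimation

The obvious estimate of a score is $g(\bar Y)$, where $\bar Y$ is an average of rewards. This estimate is biased, and the biases of many arms can add up. We reduce the bias by randomized multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015; Blanchet and Glynn, 2015). For an integer $m_0\ge 1$, let $m_\ell=2^\ell m_0$ and $t_\ell=\sigma/\sqrt{m_\ell}$. Let $\bar Y_\ell$ denote an average of $m_\ell$ fresh rewards of the arm.

**Algorithm 1: Score estimate for arm $i$**

*Input:* $m_0$, number of levels $L$, probabilities $p_1,\dots,p_L$.

1. Set $D_0=g(\bar Y_0)-s$.
2. For $\ell=1,\dots,L$, draw $I_\ell\sim\mathrm{Bernoulli}(p_\ell)$. If $I_\ell=1$, obtain independent copies $\bar Y,\bar Y'$ of $\bar Y_{\ell-1}$ and set
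$$D_\ell=g\Big(\frac{\bar Y+\bar Y'}2\Big)-\frac{g(\bar Y)+g(\bar Y')}2 .$$
3. Return $Z=D_0+\sum_{\ell=1}^L I_\ell D_\ell/p_\ell$.

**Lemma 1.** *We have $\mathbf E Z=\mathbf E g(\bar Y_L)-s$. For $\ell\ge1$, we have $|D_\ell|\le\frac12\omega(t_\ell|G_\ell|)$, where $G_\ell$ is mean-zero and 1-sub-Gaussian. With probability at least $1-\sum_\ell\exp(-Qp_\ell/3)$, the first $Q$ calls use at most $Q(m_0+2\sum_\ell p_\ell m_\ell)$ pulls.*

We use two choices of $p_\ell$. General models require light tails from $Z$, while convex models require only a small variance.

## 4 General Model

We first place no restriction on $\mathcal G$. Define the *price* of $h$ at resolution $\varepsilon$ as
$$\kappa=\sigma^2\left(\frac1{c(1)^2}+\frac{\varepsilon}{\tau(\varepsilon)^2}\right).\tag{1}$$

### 4.1 Analysis

**Theorem 1.** *Every model with $B_0(\mathcal G,\delta)\le n/16$ satisfies*
$$B_{h,\sigma}(\mathcal G,\delta)\le C\,n\kappa\log^3(n\kappa).$$

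**Theorem 2.** *For all $h$, $\sigma$, $\varepsilon$ and $\delta$, there is a finite model with $K\le(n\kappa)^C$ arms such that*
$$B_0(\mathcal G,\delta)\le C\,n\log^3(n\kappa)\qquad\text{and}\qquad B_{h,\sigma}(\mathcal G,\delta)\ge n\kappa/C .$$
*The lower bound holds even if the noise is known to be Gaussian.*

So a base budget $n$ becomes $n\kappa$ in the worst case, up to logarithmic factors in each of the two budgets. Since $K$ is polynomial in $n\kappa$, no power of $\log K$ can account for a polynomial price.

The first term in (1) is the expected slope factor, and the second accounts for curvature. If $h$ is twice differentiable with $h'\ge c_{\min}>0$, then $\omega(t)\le t^2\sup|g''|$, and so
$$\kappa\le\sigma^2\Big(c_{\min}^{-2}+\sup\frac{|h''|}{(h')^3}\Big).$$
The $c_{\min}^{-2}$ rule therefore holds for all models when $|h''|=O(h')$. This covers the logistic function on an interval, extended by its tangents.

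For other mean functions, the rule can fail polynomially. The table shows the worst-case budget for base budget $n$, at fixed $\sigma$ and $\delta$, up to logarithms of $n$ and $K$. The convex column is proved in Section 5.

| $h(x)$ | $c(\varepsilon)$ | $\tau(\varepsilon)$ | Convex models | All models |
|---|---|---|---|---|
| logistic on a fixed interval | $\Theta(1)$ | $\Theta(\sqrt\varepsilon)$ | $n$ | $n$ |
| $\max\{x,2x\}$ | $1$ | $2\varepsilon$ | $n$ | $n^{3/2}$ |
| $x^3$ | $\varepsilon^2/4$ | $\Theta(\varepsilon^3)$ | $n^3$ | $n^{7/2}$ |

The theorems also settle how accurately pairwise divergences determine the budget.

**Corollary 1.** *Let $\mathcal G$ be a model with $B_0(\mathcal G,\delta)\le n/16$, and let $\mathcal G'$ be any set of instances. Suppose that a map $F:\mathcal G'\to\mathcal G$ preserves the best arm, and that $|F(v)_i-F(v')_i|\le|v_i-v_i'|$ for all $v,v',i$. Then*
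$$B_0(\mathcal G',\delta)\le C\,\frac{n^{3/2}\log^3 n}{\sqrt{\log(1/\delta)}} .$$
*This is tight up to logarithmic factors, even if also $|v_i-v'_i|\le2|F(v)_i-F(v')_i|$.*

Thus the Gaussian divergences of two models can agree within a factor of 4, for every pair of instances and every arm, while their optimal budgets differ polynomially.

### 4.2 Proof Sketch

For Theorem 1, we run the base algorithm on simulated rewards, which we assemble from the following random signs.

**Lemma 2.** *There are parameters for Algorithm 1 with $m_0\le2\kappa$, $L\le\log_2(2\kappa/\varepsilon)$, $p_\ell\ge\varepsilon$ and $p_\ell m_\ell\le2\kappa$, such that $R=\lceil C(L+1)\log(4/\varepsilon)\rceil$ calls produce $S\in\{\pm1\}$ with*
$$\big|\mathbf ES-(u_i-s)/4\big|\le\varepsilon/2 .$$

A change of measure shows that the base algorithm tolerates the remaining bias.

For Theorem 2, we take three equally spaced means $z-t$, $z$, $z+t$, with $t\approx\tau(\varepsilon)$, whose scores fail to be equally spaced by $\varepsilon$. An arm hides a bit, which says whether its mean is the middle one or a random outer one. On the score scale, these two cases have different averages. A few pulls therefore predict the bit with advantage of order $\varepsilon$. After $h$ is applied, the averages coincide, and the advantage grows only linearly in the number of pulls.

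**Lemma 3.** *Let an arm have $\mathcal N(0,\sigma^2)$ noise. Let its mean be $z$ with probability $1/2$ and $z\pm t$ with probability $1/4$ each, independently of the rest of the environment. Let $x\in\{\pm1\}$ indicate whether the mean is $z$. If an algorithm with a finite budget pulls this arm a random number $T$ of times, then*
$$\mathbf E\big|\mathbf E[x\mid\text{history}]\big|\le\frac{t^2\,\mathbf ET}{2\sigma^2}.$$

It remains to build a model in which weak predictions of many bits are the only affordable route to the best arm. We use *locks*. A lock is a layered graph stored in the scores of further arms. The agent walks through it by entering one guess per layer. The graph secretly counts the correct guesses, and reveals the best arm if the count is high enough. Random node names hide the count, so that exploring the graph teaches the agent nothing about the bits. Making some locks empty gives the dependence on $\delta$. The full proofs are in Appendices A and B.

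## 5 Convex Model

Let $\mathcal C_a$ be the set of instances in $\mathcal G$ whose best arm is $a$. We call the model *convex* if every $\mathcal C_a$ is compact and convex. Any compact convex class of scores, together with the promise that the best arm leads by at least $\Delta>0$, gives such a model. Examples include linear, additive, kernel, Lipschitz and shape-constrained classes. Below, $a$ and $b$ range over the arms whose set is nonempty, and we assume that there are at least two.

For a distribution $w$ over the arms, let $\langle x,y\rangle_w=\sum_iw_ix_iy_i$, with seminorm $\|\cdot\|_w$. Let $d_w(v,a)=\min_{u\in\mathcal C_a}\|u-v\|_w$. The *separation* of the model is
$$\rho=\min_{v\in[s-1,s+1]^K}\ \max_w\ \min_{a\ne b}\ \max\{d_w(v,a),d_w(v,b)\}.$$
In words, for every $v$, some design puts all but one of the sets $\mathcal C_a$ at distance at least $\rho$ from $v$. The following allocation takes the place of the G-optimal design.

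**Lemma 4.** *Let $q$ be a distribution with $\max_aq_a\le1/2$. There are a design $w$ and vectors $\phi_a\in\mathbb R^K$ with $\|\phi_a\|_w\le1$ and $\sum_aq_a\phi_a=0$, such that the numbers $\gamma_a=\min_{u\in\mathcal C_a}\langle\phi_a,u-s\mathbf 1\rangle_w$ satisfy $\sum_aq_a\gamma_a\ge\rho/2$.*

Finding them is a convex program in the variables $w_i$ and $w_i\phi_a(i)$.

**Algorithm 2: Identification in convex models**

*Input:* budget $B$, resolution $0<r\le\rho/8$.

*Initialization:* Set $m_0=\lceil\sigma^2/c(r)^2\rceil$, $L=\lceil\log_2r^{-2}\rceil$ and $p_\ell=2^{-\ell}$. Set $\nu=18+4L$, $\eta=r/(2\nu)$, and $W_a=1$ for all $a$.

Repeat $T=\lfloor B/(m_0(2L+1))\rfloor$ times, stopping early if the budget runs out:

1. **Allocation:** Apply Lemma 4 with $q_a\propto\sqrt{W_a}\sum_{b\ne a}\sqrt{W_b}$.
2. **Estimation:** Draw $i\sim w$, and obtain $Z$ for arm $i$ from Algorithm 1.
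3. **Update:** Let $X_a=\phi_a(i)Z-\gamma_a$, and multiply each $W_a$ by $1+\eta X_a+\eta^2X_a^2$.

*Output:* an arm with the largest $W_a$.

### 5.1 Analysis

**Theorem 3.** *On every instance of a convex model, Algorithm 2 errs with probability at most*
$$2K\exp\left(-\frac{B\,r^2c(r)^2}{C\sigma^2\log^2(1/r)}\right).$$
*Conversely, if $h$ is $c_{\max}$-Lipschitz, every algorithm errs on some instance with probability at least $\frac14\exp(-B\rho^2c_{\max}^2/\sigma^2)$.*

With $r=\rho/8$ and a bounded ratio $c_{\max}/c_{\min}$, the two exponents agree up to a factor $O(\log^2(8/\rho))$. This holds model by model, however rough $h$ is. For an arbitrary mean function, we obtain the counterpart of Theorems 1 and 2.

**Corollary 2.** *Every convex model with $B_0(\mathcal G,\delta)\le n/128$ satisfies*
$$B_{h,\sigma}(\mathcal G,\delta)\le\frac{C\sigma^2}{c(\varepsilon)^2}\big(n+\varepsilon^{-2}\log K\big)\log^2(1/\varepsilon).$$
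*There is a two-armed convex model with $B_0(\mathcal G,\delta)\le9n$ and $B_{h,\sigma}(\mathcal G,\delta)\ge n\sigma^2/(4c(\varepsilon)^2)$.*

### 5.2 Proof Sketch

By Lemma 4, the potential $\sum_{a<b}\sqrt{W_aW_b}$ decays in expectation. The weight of the best arm decays more slowly, if at all. An error requires the potential to be at least that weight. Both estimates use only the first two moments of $Z$, so the expensive levels of Algorithm 1 can be sampled rarely. The proofs are in Appendix C.

## 6 Generalized Linear Model

Let $x_1,\dots,x_K\in\mathbb R^d$. Let $\mathcal G$ consist of the vectors $(x_i^\top\theta)_i\in[-1,1]^K$ whose best score leads by at least $\Delta$.

**Corollary 3.** *If $h$ has slope at least $c_{\min}$, then Algorithm 2 with $r=\Delta/(16\sqrt d)$ errs with probability at most*
$$2K\exp\left(-\frac{B\Delta^2c_{\min}^2}{C\sigma^2d\log^2(4d/\Delta)}\right).$$

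The required budget is nearly linear in $d$, with no additional burn-in. Theorem 2 of Azizi et al. (2021) states the comparable bound
$$4\log_2(K)\exp\left(-\frac{B\Delta^2c_{\min}^2}{8\sigma^2d\log_2K}\right)\tag{2}$$
for their algorithm GSE. This algorithm halves the arm set in each of $\log_2K$ stages, using a G-optimal design and the maximum likelihood estimate. Their proof applies Hoeffding's inequality with weights that depend on that estimate, and hence on the noise. The gap cannot be closed.

**Proposition 1.** *There are a smooth $h$ with $1<h'<2$ and a sequence of GLM instances with Gaussian noise, on which (2) tends to 0 while the error probability of GSE with the G-optimal design tends to 1.*

This does not concern their result for linear rewards. Both statements are proved in Appendix D.

## 7 Related Work

**GLMs and general models.** Kazerouni and Wein (2019) study fixed-confidence BAI in GLMs. The dimension-free confidence bounds of Li et al. (2017) and Jun et al. (2021) require a smooth mean function and a burn-in. Mason et al. (2022) identify the bias of maximum likelihood as an obstacle in logistic bandits, and Proposition 1 exploits the same effect. Work on logistic bandits, such as Liu et al. (2026), also uses the fact that Bernoulli noise is small where the slope is small. We follow Azizi et al. and fix $\sigma$. Hanneke and Wang (2024) and Brukhim et al. (2025) study BAI for arbitrary classes, and Balagopalan et al. (2026) convert fixed-confidence algorithms into fixed-budget ones. We know of no earlier characterization of the effect of a mean function on arbitrary models.

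**Bernoulli factories.** Lemma 2 is an approximate Bernoulli factory (Keane and O'Brien, 1994) for sub-Gaussian inputs. For Lipschitz and twice differentiable functions, its costs correspond to the tail bounds in Proposition 10 of Nacu and Peres (2005). Lower bounds for factories restrict only this kind of simulation. Theorem 2 shows that no BAI algorithm does better.

**Query complexity.** Gavinsky et al. (2019) show that weak queries are unusually effective at producing a string slightly correlated with a hidden one. Ben-David and Blais (2020) turn this into a decision problem by using the string as an address in an exponentially large table. Our lower bound starts from these ideas. Their gain is at most logarithmic in the input size, and Pednekar and Podder (2026) prove that this is unavoidable for Boolean functions. We obtain a polynomial gain by replacing the table with a small graph whose arms are much cheaper to read than the hidden bits. The graph is hidden in the spirit of randomized branching programs (Kilian, 1988) and randomly named vertices (Childs et al., 2003).

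**Convex classes.** Exploration by optimization is known to replace the size of a convex class by $\log K$ (Lattimore and György, 2021; Foster et al., 2022; Chen et al., 2024). Algorithm 2 follows this approach, with affine tests like those of Goldenshluger et al. (2015). Those results concern convex classes of means or distributions, and applying $h$ destroys convexity. The separation $\rho$ is a version of the one-shot game of Komiyama et al. (2022, 2025), and the lower bound in Theorem 3 is the usual change of measure.

## 8 Conclusions

We determined the worst-case price of a known mean function, up to logarithmic factors. It is $\sigma^2/c(\varepsilon)^2$ for convex models and is given by (1) for arbitrary models. We have not optimized the logarithms, and Algorithm 2 needs a lower bound on the separation. The model in Theorem 2 was built for the proof. Whether a familiar nonconvex class, such as sparse or low-rank scores, pays a polynomial price for a leaky ReLU remains open.

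## References

- M. J. Azizi, B. Kveton, M. Ghavamzadeh. Fixed-budget best-arm identification in structured bandits. arXiv:2106.04763, 2021.
- K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. ICML, 2026.
- S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS, 2020.
- J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.
- N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. COLT, 2025.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. NeurIPS, 2024.
- A. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, D. Spielman. Exponential algorithmic speedup by a quantum walk. STOC, 2003.
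- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
- D. Gavinsky, T. Lee, M. Santha, S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. ICALP, 2019.
- M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. Electronic Journal of Statistics, 2015.
- S. Hanneke, K. Wang. A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597, 2024.
- K.-S. Jun, L. Jain, B. Mason, H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. ICML, 2021.
- A. Kazerouni, L. Wein. Best arm identification in generalized linear bandits. arXiv:1905.08224, 2019.
- M. Keane, G. O'Brien. A Bernoulli factory. ACM Transactions on Modeling and Computer Simulation, 1994.
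- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.
- J. Kilian. Founding cryptography on oblivious transfer. STOC, 1988.
- J. Komiyama, T. Tsuchiya, J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. NeurIPS, 2022.
- J. Komiyama, K. Jang, J. Honda. Rate-optimal design for anytime best arm identification. arXiv:2510.23199, 2025.
- T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.
- L. Li, Y. Lu, D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. ICML, 2017.
- S. Liu, A. Bakhtiari, A. Ayoub, B. Hao, C. Szepesvári. Learning what to recommend: minimax optimal simple regret in logistic bandits. arXiv:2601.21167, 2026.
- B. Mason, K.-S. Jun, L. Jain. An experimental design approach for regret minimization in logistic bandits. AAAI, 2022.
- Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Annals of Applied Probability, 2005.
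- S. Pednekar, S. Podder. Composition theorem for randomized query complexity. arXiv:2611.08574, 2026.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Upper Bound Proofs

We start with standard facts about the two moduli.

**Lemma A.1.** *Let $r,t>0$ and $\lambda\ge0$.*

*(a) $|g(z)-g(z')|\le r+|z-z'|/c(r)$ and $\omega(t)\le r+t/c(r)$. If $r\le1$, then $c(r)\le2c(1)$.*

*(b) $\omega(\lambda t)\le(1+\lambda)^2\omega(t)$.*

*(c) If $Y$ has mean $z$ and variance at most $t^2$, then $|\mathbf Eg(Y)-g(z)|\le\frac32\omega(t)$.*

*Proof.* (a) For $y\ge0$, we have $h(x+y)-h(x)\ge\lfloor y/r\rfloor rc(r)\ge(y-r)c(r)$. This gives the first claim. A second difference of $g$ is the difference of two nonnegative increments, which gives the second. For the third, take $y=1$ and use $\lfloor1/r\rfloor r\ge1/2$.

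(b) For an integer $m\ge1$, a second difference with step $mt'$ is a sum of $m^2$ second differences with step $t'$. Take $m=\lfloor\lambda\rfloor+1$.

(c) Let $g_t$ be the convolution of $g$ with the triangular density on $[-t,t]$. By symmetry, $|g_t-g|\le\omega(t)/2$. Also $g_t''(y)=(g(y+t)+g(y-t)-2g(y))/t^2$. Taylor's theorem gives $|\mathbf Eg_t(Y)-g_t(z)|\le\omega(t)/2$. The three errors add up to the claim. ∎

*Proof of Lemma 1.* The average of two independent copies of $\bar Y_{\ell-1}$ is a copy of $\bar Y_\ell$. Hence $\mathbf ED_\ell=\mathbf Eg(\bar Y_\ell)-\mathbf Eg(\bar Y_{\ell-1})$, and the sum telescopes. The bound on $D_\ell$ holds with $G_\ell=(\bar Y-\bar Y')/(2t_\ell)$. Level $\ell$ costs $m_\ell$ pulls. By the Chernoff bound, it is used more than $2Qp_\ell$ times with probability at most $\exp(-Qp_\ell/3)$. ∎

*Proof of Lemma 2.* Let $m_0=\lceil\sigma^2/c(1)^2\rceil\le2\kappa$, so that $t_0\le c(1)$. Let $L\ge0$ be the smallest integer with $t_L\le\tau(\varepsilon)$, and let $p_\ell=\min\{1,2^{L-\ell}\varepsilon\}$. If $L\ge1$, then
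$$2^L\le m_L<2\sigma^2/\tau(\varepsilon)^2\le2\kappa/\varepsilon,\qquad p_\ell m_\ell\le\varepsilon m_L\le2\kappa .$$
By Lemma A.1(a) and the continuity of $g$,
$$|g(z)-g(z')|\le1+|z-z'|/t_0,\qquad\omega(t_0)\le2,\qquad\omega(t_L)\le\varepsilon.\tag{3}$$

Lemma A.1(b) and (3) give $\omega(t_\ell)\le\min\{2,4\cdot2^{L-\ell}\varepsilon\}\le4p_\ell$. With $G_0=(\bar Y_0-h(u_i))/t_0$, we obtain
$$|D_0|\le2+|G_0|,\qquad|I_\ell D_\ell/p_\ell|\le2(1+|G_\ell|)^2 .$$
Thus $Z$ is a sum of $L+1$ independent variables, each with sub-exponential norm at most $C$. By Lemma A.1(c), $|\mathbf EZ-(u_i-s)|\le3\varepsilon/2$. In particular, $|\mathbf EZ|\le3$.

Let $\bar Z$ be the average of $R$ calls. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives
$$\Pr(|\bar Z-\mathbf EZ|>y)\le2\exp\Big(-\frac{Ry}{C(L+1)}\Big)\qquad\text{for }y\ge1 .$$
Let $\tilde Z$ be $\bar Z$ clipped to $[-4,4]$. Integrating the tail over $y\ge1$ shows that $\mathbf E|\tilde Z-\bar Z|\le\varepsilon/2$, if the constant in $R$ is large enough. Draw $S\in\{\pm1\}$ with conditional mean $\tilde Z/4$. Then $|4\mathbf ES-(u_i-s)|\le2\varepsilon$. ∎

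*Proof of Theorem 1.* Run a base algorithm with budget at most $n/16$. Answer each of its pulls of arm $i$ with $s+\frac14\sum_{j=1}^{16}S_j$, where the $S_j$ are fresh signs from Lemma 2. A run uses at most $n$ signs.

Call the experiment *ideal* if each sign has mean exactly $v=(u_i-s)/4$. There, the answers have mean $u_i$ and are 1-sub-Gaussian by Hoeffding's lemma. So the ideal error is at most $\delta$.

Let $\Lambda$ be the likelihood ratio of the actual sequence of signs to the ideal one. Given the past, a sign with actual mean $v'$ contributes a factor whose ideal second moment is
$$1+\frac{(v'-v)^2}{1-v^2}\le1+\frac{\varepsilon^2}3 .$$
Hence $\mathbf E_{\rm ideal}\Lambda^2\le\exp(n\varepsilon^2/3)=\delta^{-1/3}$. By the Cauchy–Schwarz inequality, the actual error is at most $(\delta\cdot\delta^{-1/3})^{1/2}=\delta^{1/3}$.

Return the most frequent output of 100 independent runs. Since $\delta\le1/100$, we have $4\delta^{1/3}\le\delta^{0.03}$. The error is thus at most $(4\delta^{1/3})^{50}\le\delta/2$.

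There are at most $Q=\lceil100nR\rceil$ calls to Algorithm 1. By Lemma 1, they use at most $Q(2+4L)\kappa\le Cn\kappa\log^3(n\kappa)$ pulls, except with probability
$$L\exp(-Q\varepsilon/3)\le L\delta^{33(L+1)}\le\delta/2 .$$
We stop and return any arm if this budget would be exceeded. ∎

*Proof of Corollary 1.* The assumption gives $F(v)_i=g_i(v_i)$ for a 1-Lipschitz function $g_i$, which extends to $\mathbb R$ with the same constant. Its modulus satisfies $\omega(t)\le2t$. The analysis of $S$ in Lemma 2 uses only (3) and Lemma A.1(b, c), which do not need monotonicity. Conditions (3) hold for every $g_i$ if we take $\sigma=m_0=1$ and replace $\tau(\varepsilon)$ by $\varepsilon/2$. The proof of Theorem 1 then applies with $\kappa=1+4/\varepsilon$.

For tightness, apply Theorem 2 with $h(x)=\max\{x,2x\}$ and $\sigma=1$, and let $\mathcal G'=h(\mathcal G)$. ∎

## B Lower Bound Proofs

**Lemma B.1.** *There is a two-armed convex model with $B_0\le9n$ and $B_{h,\sigma}\ge n\sigma^2/(4c(\varepsilon)^2)$.*

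*Proof.* Choose $x$ with $h(x+\varepsilon)-h(x)\le2\varepsilon c(\varepsilon)$, and let $\mathcal G=\{(x,x+\varepsilon),(x+\varepsilon,x)\}$. In the base problem, $\lceil4n\rceil$ pulls of each arm give error at most $\exp(-n\varepsilon^2)=\delta$. With $h$ and Gaussian noise, the Bretagnolle–Huber inequality gives $\delta\ge\frac14\exp(-2B\varepsilon^2c(\varepsilon)^2/\sigma^2)$. Finally, $\log(1/(4\delta))\ge\frac12\log(1/\delta)$. ∎

*Proof of Lemma 3.* By symmetry, let $x=1$ when the mean is $z$. If the arm returned $Y_1,\dots,Y_T$, then the posterior odds of $x=-1$ are
$$\Lambda=\exp\Big(-\frac{Tt^2}{2\sigma^2}\Big)\cosh\Big(\frac t{\sigma^2}\sum_{j=1}^T(Y_j-z)\Big)\ge\exp\Big(-\frac{Tt^2}{2\sigma^2}\Big).$$
So the posterior mean $M=(1-\Lambda)/(1+\Lambda)$ is at most $\tanh(Tt^2/(4\sigma^2))\le Tt^2/(4\sigma^2)$. Since $\mathbf EM=0$, we have $\mathbf E|M|=2\,\mathbf E\max\{M,0\}$, and the claim follows. ∎

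*Proof of Theorem 2.* Write $\tau=\tau(\varepsilon)$. If $\varepsilon/\tau^2\le16/c(1)^2$, then $\kappa\le68\sigma^2/c(\varepsilon)^2$ by Lemma A.1(a), and Lemma B.1 suffices. Otherwise $\tau<c(1)/4$, and we set
$$B=\lfloor n\sigma^2\varepsilon/\tau^2\rfloor .$$
Then $1\le B\le n\kappa$ and $B+1\ge n\kappa/2$. We construct a model in which budget $B$ is not enough.

**Step 1: Three scores.** Since $\omega(2\tau)>\varepsilon$, there are $z$ and $0<t\le2\tau$ such that $u^0=g(z)$ and $u^\pm=g(z\pm t)$ satisfy $|u^++u^--2u^0|>\varepsilon$. Let $\chi$ be the sign of $u^++u^--2u^0$. Since $h(u^+)-h(u^-)=2t<c(1)$, we have $u^+-u^-\le1$. Set $s=u^-+1$, so that all three scores lie in $[s-1,s]$.

**Step 2: A random instance.** Let
$$J=\lceil50\log(1/\delta)\rceil,\quad k=\lceil2^{15}\varepsilon^{-2}\log(10B)\rceil,\quad\beta=\frac{k\varepsilon}{64},\quad U=40JB^2,\quad V=J(k+1)^2U .$$
Let $N$ be the smallest power of two that is at least $20JBV$. The instance has target arms and $J$ locks, each with key arms and a graph. All random choices below are independent.

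- *Target arms.* There are $N-1$ target arms, indexed by $1,\dots,N-1$. A uniformly random one, $a^*$, has score $s+1$. The others have score $s-1$.
- *Key arms.* Each lock has $k$ key arms. The score $u_j$ of its $j$-th key arm is $u^0$ with probability $1/2$ and $u^\pm$ with probability $1/4$ each. Let $x_j=-\chi$ if $u_j=u^0$, and $x_j=\chi$ otherwise. Then $\mathbf E[x_j(u_j-s)]=|u^++u^--2u^0|/4>\varepsilon/4$.
- *Graph.* Each lock has nodes $(j,\alpha,w)$, with layer $j\in\{0,\dots,k\}$, counter $\alpha\in\{-j,\dots,j\}$, and tag $w\in\{1,\dots,U\}$. Its root is $(0,0,1)$. For $j<k$ and each $y\in\{\pm1\}$, the $y$-successor of $(j,\alpha,w)$ is $(j+1,\alpha+yx_{j+1},w')$, where $w'$ is a fresh uniform tag. A node is *accepting* if $j=k$ and $\alpha\ge\beta$. Thus the walk $y\in\{\pm1\}^k$ from the root is accepted exactly when $\langle x,y\rangle\ge\beta$.
- *Addresses.* The $V$ nodes of all locks receive distinct addresses in $\{1,\dots,N-1\}$. The roots receive $1,\dots,J$. The other nodes are placed by a uniformly random injection into the remaining addresses.
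- *Records.* Each lock is *full* with probability $1/2$. Each address holds a record of two words, with $\log_2N$ bits each. A node in a layer $j<k$ stores the addresses of its two successors. An accepting node of a full lock stores $a^*$ in both words. All other records are zero. Every bit of every record is an arm, with score $s$ for a one and $s-1$ for a zero.

The best arm is $a^*$, and its score leads by at least 1. The number of arms is at most $Jk+N+2N\log_2N\le(n\kappa)^C$.

Call a lock *sound* if $\sum_jx_j(u_j-s)\ge k\varepsilon/8$. By Hoeffding's inequality, this has probability at least $1-\exp(-k\varepsilon^2/128)\ge0.99$. Let $\mathcal G$ be the set of instances that arise from outcomes in which at least $J/4$ locks are both full and sound. Each lock has both properties independently, with probability at least $0.49$. So the random instance lies in $\mathcal G$ with probability at least $1-\exp(-J/10)\ge1-\delta$.

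**Step 3: The base budget.** Fix an instance in $\mathcal G$, and process each lock as follows.

For each key arm, average $C\log(2/\varepsilon)$ rewards, subtract $s$, and clip to $[-2,2]$. Draw a sign $y_j$ whose conditional mean is half of the result. The sub-Gaussian tail bound gives $|\mathbf Ey_j-(u_j-s)/2|\le\varepsilon/32$.

Then follow the walk $y$ from the root. Read each bit with $C\log(k\log_2N)$ pulls, so that all $k+1$ records are read correctly with probability at least $0.99$. If the first word of the last record is nonzero, the lock votes for that target. After all locks are processed, return a target with the most votes.

In a sound lock, $\mathbf E\langle x,y\rangle\ge k\varepsilon/16-k\varepsilon/32=2\beta$. So its walk is accepted with probability at least $1-\exp(-\beta^2/(2k))\ge0.99$. A full and sound lock therefore votes for $a^*$ with probability at least $0.98$. Any lock votes for another target only after a misreading, which has probability at most $0.01$.

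The number of correct votes minus the number of wrong votes is a sum of $J$ independent terms in $[-1,1]$, with mean at least $J/5$. It is positive except with probability $\exp(-J/50)\le\delta$. The algorithm uses at most $CJk\log^2(n\kappa)\le Cn\log^3(n\kappa)$ pulls.

**Step 4: A null environment.** Now fix any algorithm with budget $B$, and use the mean function $h$ with Gaussian noise. The *null environment* is the random instance modified so that no lock is full and all targets have score $s-1$. Say that the algorithm *reads* an address when it pulls an arm of its record. Let $O$ be the number of locks in which the null run reads an accepting node.

Run the algorithm on the random instance and on the null environment with the same noise and internal randomness. The two environments differ only at $a^*$ and at the accepting nodes of full locks. The target $a^*$ and the set of full locks are independent of each other, and of the keys, graphs, addresses and null run. Given the latter, the $O$ locks are all not full with probability $2^{-O}$. Also, $a^*$ is neither pulled nor returned with probability at least $1-(B+1)/(N-1)\ge1/2$. If both events occur, the two runs coincide and the algorithm errs. By Jensen's inequality,
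$$\Pr(\text{error})\ge\tfrac12\,\mathbf E\,2^{-O}\ge\tfrac12\,2^{-\mathbf EO}.\tag{4}$$

**Step 5: The graphs hide the keys.** Add the whole record to the history whenever an address is read. Call an address *known* if it is a root or has appeared in a revealed record. Call it *fresh* if it is neither known nor previously read.

Define an *ideal game* that has the same key arms and targets as the null environment, but generates records as follows. Every known address carries a lock and a path, and roots carry the empty path. When a known address with a path shorter than $k$ is first read, its record consists of two distinct, uniformly random fresh addresses. These receive the two extensions of the path. Every other record is zero. This rule does not use the keys.

We couple the null run to the ideal game by exposing tags and addresses only when they are needed. There are two bad events:

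1. A newly exposed successor is a node that already has a known address.
2. A fresh address is read and turns out to hold a node.

Condition on the keys and on everything exposed before the first bad event. The unexposed tags are independent and uniform. The nodes without a known address are placed by a uniform injection into the fresh addresses.

At most $2B$ successors are exposed, so the first event has total probability at most $(2B)^2/U=1/(10J)$. There are always at least $N-1-J-3B\ge N/2$ fresh addresses, so the second has total probability at most $2BV/N\le1/(10J)$. Given that a read causes no bad event, its record has exactly the law prescribed by the ideal game. The two games can therefore be coupled to agree with probability at least $1-1/(5J)$.

Let $O'$ be the number of locks in which the ideal run reads an address whose path $y$ has length $k$ and satisfies $\langle x,y\rangle\ge\beta$. Without a bad event, $O=O'$. Since $O\le J$,
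$$\mathbf EO\le\mathbf EO'+1/5.\tag{5}$$

**Step 6: Few locks are opened.** In the ideal game, the history depends on a key arm only through the rewards of that arm. So the bits $x_j$ are independent given the history.

For each lock, the process $A=\sum_{j}|\mathbf E[x_j\mid\text{history}]|$ is a nonnegative submartingale. Let $T$ be the total number of pulls of the key arms of this lock. By Doob's maximal inequality and Lemma 3, $A$ ever reaches $\beta/2$ with probability at most $t^2\,\mathbf ET/(\sigma^2\beta)$. We sum over the locks and use $t\le2\tau$ and $\beta\ge512/\varepsilon$. The expected number of locks in which $A$ reaches $\beta/2$ is at most
$$\frac{t^2B}{\sigma^2\beta}\le\frac{n\varepsilon^2}{128}=\frac{\log(1/\delta)}{128}.$$

Now suppose that the algorithm reads an address with a path $y$ of length $k$ while $A<\beta/2$ in its lock. The path is determined by the history and the chosen address, and the posterior mean of $\langle x,y\rangle$ is at most $A$. By Hoeffding's inequality, the conditional probability that $\langle x,y\rangle\ge\beta$ is at most $\exp(-\beta^2/(8k))\le1/(10B)$. There are at most $B$ reads. Hence
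$$\mathbf EO'\le\frac{\log(1/\delta)}{128}+\frac1{10}.$$

By (4) and (5), the error on the random instance is at least $\frac12\,2^{-0.3}\delta^{1/128}>2\delta$. An algorithm with error at most $\delta$ on all of $\mathcal G$ would have error at most $2\delta$ on the random instance. Therefore $B_{h,\sigma}(\mathcal G,\delta)\ge B+1\ge n\kappa/2$. ∎

## C Convex Model Proofs

*Proof of Lemma 4.* The function $\Psi(w,v)=\sum_aq_ad_w(v,a)$ is continuous, concave in $w$, and convex in $v$. For each $v\in[s-1,s+1]^K$, some $w$ makes all but one of the distances at least $\rho$, so that $\Psi(w,v)\ge\rho/2$. By the minimax theorem, a single $w$ satisfies this for all such $v$. It does so for all $v\in\mathbb R^K$, because clipping $v$ to the cube does not increase any distance.

Fix this $w$, and restrict all vectors to its support. Since $\mathcal C_a$ is compact and convex,
$$d_w(v,a)=\max_{\|\phi\|_w\le1}\ \min_{u\in\mathcal C_a}\langle\phi,u-v\rangle_w .$$
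Apply Sion's minimax theorem, with $(\phi_a)_a$ in a product of unit balls and $v$ unrestricted. It yields vectors $\phi_a$ such that
$$\sum_aq_a\gamma_a-\Big\langle\sum_aq_a\phi_a,\ v-s\mathbf 1\Big\rangle_w\ge\frac\rho2\qquad\text{for all }v .$$
This forces $\sum_aq_a\phi_a=0$ and $\sum_aq_a\gamma_a\ge\rho/2$. Set $\phi_a=0$ outside the support of $w$. ∎

*Proof of Theorem 3.* Taking $v=s\mathbf1$ shows that $\rho\le1$, so $r\le1/8$.

**Moments.** We have $t_\ell\le2^{-\ell/2}c(r)$ and $r^2/2\le2^{-L}\le r^2$. Lemmas 1 and A.1(a) give
$$|\mathbf EZ-(u_i-s)|\le r+2^{-L/2}\le2r,\qquad\operatorname{Var}D_0\le(r+1)^2\le4,$$
$$\mathbf ED_\ell^2\le\tfrac12(r^2+2^{-\ell})\le2p_\ell\qquad\text{for }1\le\ell\le L .$$
Hence $\operatorname{Var}Z\le4+2L$ and $\mathbf EZ^2\le8+2L$. Let $a^*$ be the best arm. Since $\|\phi_a\|_w\le1$ and $|\gamma_a|\le1$, in every round, given the past,
$$\mathbf EX_a^2\le\nu,\qquad\mathbf EX_{a^*}\ge-2r,\qquad\sum_aq_aX_a=-\sum_aq_a\gamma_a\le-4r .$$

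**Potential.** First ignore the budget limit. Let $\Phi=\sum_{a<b}\sqrt{W_aW_b}$. Then $q_a=\sqrt{W_a}\sum_{b\ne a}\sqrt{W_b}/(2\Phi)\le1/2$, so Lemma 4 applies. Let $f_a=1+\eta X_a+\eta^2X_a^2>0$. Since $\sqrt{f_af_b}\le(f_a+f_b)/2$, a round multiplies $\Phi$ by at most $\sum_aq_af_a$. Also $1/f_a\le1-\eta X_a+\eta^2X_a^2$, because $(1+y+y^2)(1-y+y^2)\ge1$ for all $y$. After $T$ rounds,
$$\mathbf E\Phi\le K^2\exp\big(T(-4\eta r+\eta^2\nu)\big),\qquad\mathbf E[1/W_{a^*}]\le\exp\big(T(2\eta r+\eta^2\nu)\big).$$
An error implies $W_b\ge W_{a^*}$ for some $b\ne a^*$, and hence $\Phi\ge W_{a^*}$. By the Markov and Cauchy–Schwarz inequalities, its probability is at most
$$\mathbf E\sqrt{\Phi/W_{a^*}}\le K\exp\big(-Tr^2/(4\nu)\big).$$

**Budget.** By Lemma 1, the budget is exceeded with probability at most $L\exp(-Tr^2/6)$. If $Tr^2\ge4\nu$, this is at most $\exp(-Tr^2/(4\nu))$. The total error is then at most $2K\exp(-Tr^2/(4\nu))$, and this bound is trivial if $Tr^2<4\nu$. Since $c(r)\le2c(1)\le2\sigma$, we have $m_0\le4\sigma^2/c(r)^2$. Substituting $T$ and $\nu$ proves the upper bound.

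**Lower bound.** Let $v$ attain the minimum in the definition of $\rho$. Run any algorithm, which we may assume uses exactly $B$ pulls, on the scores $v$ with Gaussian noise. Let $w_i$ be the expected fraction of pulls of arm $i$. At least two arms $a$ satisfy $d_w(v,a)\le\rho$, and one of them is returned with probability at most $1/2$. For this arm, choose $u\in\mathcal C_a$ with $\|u-v\|_w\le\rho$.

The laws of the histories satisfy $\mathrm{KL}(P_v\|P_u)\le B\rho^2c_{\max}^2/(2\sigma^2)$. If $p$ is the error probability under $u$, data processing gives $\mathrm{KL}(P_v\|P_u)\ge\frac12\log(1/p)-\log2$. Rearranging proves the claim. ∎

*Proof of Corollary 2.* The lower bound of Theorem 3 for the base problem gives $\rho^2\ge128\log(1/(4\delta))/n\ge64\varepsilon^2$. Apply the upper bound with $r=\varepsilon$. The second claim is Lemma B.1. ∎

## D GLM Proofs

*Proof of Corollary 3.* By the theorem of Kiefer and Wolfowitz (1960), a G-optimal design $w$ satisfies $\|y\|_\infty\le\sqrt d\,\|y\|_w$ for every vector $y=(x_i^\top\theta)_i$. If $u\in\mathcal C_a$ and $u'\in\mathcal C_b$ with $a\ne b$, then $(u-u')_a-(u-u')_b\ge2\Delta$. Hence $\|u-u'\|_\infty\ge\Delta$ and $\|u-u'\|_w\ge\Delta/\sqrt d$. The triangle inequality gives $\rho\ge\Delta/(2\sqrt d)$. Apply Theorem 3 with $c(r)\ge c_{\min}$. ∎

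*Proof of Proposition 1.* Let $\sigma=1$, and let $h$ be the inverse of
$$g(z)=\tfrac34z+\tfrac14\big(\sqrt{1+z^2}-1\big).$$
Then $1/2<g'<1$, so $1<h'<2$. Let $K=2^j$, $d=K-1$, $m=\lceil d^{1/3}\rceil$ and $B=jdm$. The arms are the basis vectors $e_1,\dots,e_d$ and
$$x_*=-\frac12\Big(e_d+\frac1{\sqrt{d-1}}\sum_{i<d}e_i\Big).$$
Let $\theta=-e_d$. The best arm is $x_*$, and its gap is at least $1/2$, whether measured in scores or in means. So (2) is at most $4j\exp(-m/32)$, which tends to 0 as $j\to\infty$.

Since $\|x_*\|<1$, the G-optimal design is uniform on the basis vectors. The first stage pulls each of them $m$ times. If $\bar y_i$ is the average reward of $e_i$, then the likelihood equations of GSE give $\hat\theta_i=g(\bar y_i)$. These estimates are independent and have variance at most $1/m$. With probability tending to 1, they all lie in $[-2,2]$.

For $i<d$, we have $\bar y_i\sim\mathcal N(0,1/m)$. The inequality $\sqrt{1+z^2}-1\ge z^2/2-z^4/8$ gives $\mathbf E\hat\theta_i\ge1/(32m)$. So $(d-1)^{-1/2}\sum_{i<d}\hat\theta_i$ has variance at most $1/m$ and mean at least $\sqrt{d-1}/(32m)\to\infty$. It follows that $x_*^\top\hat\theta\to-\infty$ in probability. With probability tending to 1, the best arm has the lowest estimate and is eliminated in the first stage. ∎
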